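# On the Complexity of Minimizing the Largest Generalized Eigenvalue of a Symmetric Definite Pair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robustness bounds in control are often computed by minimizing the largest generalized eigenvalue of an affine symmetric pair $A(x),B(x)$ subject to a linear matrix inequality. This problem is quasiconvex but not convex. Let $n$ be the total order of the matrices and $N$ the number of binary digits wanted. We assume that a strictly feasible point is known, that the feasible set is bounded, and that $B(x)$ is positive definite on it, with all bounds and margins between $2^{-N}$ and $2^N$. The known methods take $O(nN)$ or $O(\sqrt n\,N^2)$ Newton steps, against $O(\sqrt n\,N)$ in the convex case. We give a deterministic method that takes $\sqrt n\,N(nN)^{o(1)}$ steps. For data with $O(N)$ bits, the average bit cost of a step is at most its arithmetic cost times logarithmic factors. A variant runs in time polynomial in the dimensions and linear in $N$ up to logarithms. Nothing is assumed about multiplicities or nondegeneracy. As an application, the scaling bound for the complex structured singular value is computed in time nearly linear in the number of input and output digits, with no assumption on conditioning.

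## 0. NOTATION

| | |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm; Frobenius norm |
| $A>0$, $A\ge 0$ | $A$ is positive definite, positive semidefinite |
| $\operatorname{tr}A$ | Trace of $A$ |
| $\operatorname{diag}(A,B)$ | Block diagonal matrix |
| $\log$, $\ln$ | Logarithms to the bases $2$ and $e$ |
| $\tilde O(g)$ | $O(g)$ times a fixed power of $\log(nNg)$ |
| $\omega$ | Any exponent in $[2,3]$ such that $k\times k$ matrices of $b$-bit integers can be multiplied in $\tilde O(k^\omega b)$ bit operations |

The letters $c,c_0,c_1,\dots$ denote absolute constants.

## 1. INTRODUCTION

Many questions of stability and robustness lead to the following problem. Let

$$A(x)=A_0+\sum_{i=1}^m x_iA_i,\qquad m\ge 1,$$

and let $B(x)$ and $C(x)$ have the same form. All coefficients are real symmetric matrices, and $A$ and $B$ have equal order. Let $\lambda_1(x)$ be the largest root of $\det(tB(x)-A(x))$. We seek

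$$\lambda^*=\min_{x\in\Omega}\lambda_1(x),\qquad \Omega=\{x:\ C(x)\ge0\}.\tag{1.1}$$

For example, the usual upper bound on the structured singular value [5] has this form, with $B(x)$ the unknown scaling matrix. So does the best decay rate that a quadratic Lyapunov function can certify. See [1, 2] for other applications.

Let $n$ be the sum of the orders of $A$ and $C$. We use the hypotheses of Boyd and El Ghaoui [1], measured by a single integer $N\ge\log(n+m)$:

$$\begin{gathered}\|A_i\|,\ \|B_i\|,\ \|C_i\|\le 2^N,\qquad C_0\ge2^{-N}I,\\ \|x\|\le2^N\ \text{ and }\ B(x)\ge2^{-N}I\quad\text{for all }x\in\Omega .\end{gathered}\tag{1.2}$$

To *solve* (1.1) means to find $x\in\Omega$ with $\lambda_1(x)\le\lambda^*+2^{-N}$, together with a number within $2^{-N}$ of $\lambda^*$.

When $B(x)=I$ the problem is convex. Fan and Nekooie [6], with the structured singular value among their motives, treated the unconstrained convex case by a local second order method. It needs the multiplicity at the solution, and its convergence was left open. Local quadratic convergence theorems, such as that of [17], assume nondegeneracy. Globally, path following solves the convex case in $O(\sqrt n\,N)$ Newton steps [15].

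For general $B(x)$ the sublevel sets of $\lambda_1$ are convex, but its epigraph need not be. Bisection on $t$ solves $O(N)$ convex problems and so takes $O(\sqrt n\,N^2)$ Newton steps. The projective method of Nesterov and Nemirovskii [16] takes $O(nN)$ steps, as does the method of centers in Nemirovski's analysis [13, 14]. To our knowledge these are the best previous bounds on the number of Newton steps for (1.1). Each loses a factor, $N$ or $\sqrt n$, against the convex case.

A further factor $N$ is lost when bit operations are counted, since a direct implementation carries on the order of $N$ digits through every step; compare [4, 7]. Cutting plane methods incur the same loss. Recent fast semidefinite solvers such as [19] improve the dependence on dimension in unit cost arithmetic. Under bisection, however, even a convex solver of cost linear in $N$ would give a total quadratic in $N$.

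In this paper we remove both losses, up to subpolynomial factors. Let

$$K=mn^{\omega}+m^{\omega-1}n^2,$$

the arithmetic cost of a dense Newton step. Under (1.2) we solve (1.1) in

$$W=\sqrt n\,N\cdot 2^{O\left(\sqrt{\log N\,\log\log nN}\right)}=\sqrt n\,N\,(nN)^{o(1)}\tag{1.3}$$

Newton steps. If the entries of the data are multiples of $2^{-N}$, we solve it in $\tilde O(K\min\{W,nN\})$ bit operations. For $N=\sqrt n$, say, both earlier bounds are $n^{3/2}$ steps, while (1.3) is $n^{1+o(1)}$.

Section 2 introduces a two-parameter family of centers and derives an optimality condition. The optimal barrier value on this family is monotone in $t$, and its variation controls the movement of the center. Section 3 gives a search rule that halves this variation instead of the length of the interval. Finding the point at which to cut is a smaller problem of the same kind, and the resulting recursion yields (1.3). Section 4 treats finite precision, and Section 5 gives two examples. Proofs are in the Appendix.

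Several ideas are borrowed. The barrier value as a measure of progress, and the use of a surface of centers for fractional problems, are found in [13, 14]. Narrowing a parameter interval while a convex algorithm advances is in the spirit of Megiddo's parametric search [12]. The handling of precision adapts the fast gcd algorithm of Lehmer, Knuth, and Schönhage [10, 11, 18]. For a different use of low precision, in linear programming, see [8].

Hypothesis (1.2) is in force throughout Sections 2–4.

## 2. OPTIMALITY CONDITIONS

Put $\nu=n+1$, $\gamma=10^{-4}$, $\delta=\nu^{-c_1}$, and $\sigma_0=2^{c_0N}$. Here $c_1$, and then $c_0$, are sufficiently large integers. Choose $G_0$ with $\|G_0^TC_0G_0-I\|\le\delta$, and replace $C(x)$ by $\operatorname{diag}(1,G_0^TC(x)G_0)$. This does not change $\Omega$.

For $u=(u_0,\dots,u_m)$ write $A[u]=\sum_{i=0}^mu_iA_i$, and similarly $B[u]$ and $C[u]$. Define matrices of order $\nu$ by

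$$S(t,u)=\operatorname{diag}\big(I+tB[u]-A[u],\ C[u]\big),\qquad R(u)=\operatorname{diag}(B[u],0).$$

For $t\in\mathbb R$ and $\sigma>0$, the function

$$F(t,\sigma,u)=\sigma\operatorname{tr}C[u]-\ln\det S(t,u)$$

has a unique minimizer $u(t,\sigma)$ on $\{u:S(t,u)>0\}$, called the *center*. The Hessian of $F$ at the center defines the *local norm*. Evaluating at the center, put

$$\Phi(t,\sigma)=F,\qquad \rho(t,\sigma)=\operatorname{tr}(S^{-1}R),\qquad \chi(t,\sigma)=\sigma\operatorname{tr}C[u].$$

Notice that centers exist on both sides of $\lambda^*$.

THEOREM 2.1. *For all $t$ and all $\sigma>0$:*

(i) $\partial\Phi/\partial t=-\rho<0$ *and* $\sigma\,\partial\Phi/\partial\sigma=\chi\in(0,\nu]$;

(ii) $|\partial(1/\rho)/\partial t|\le4$;

(iii) $\rho(t,\sigma')\le6\nu^2\rho(t,\sigma)$ *whenever* $\sigma/2\le\sigma'\le\sigma$.

DEFINITION 2.1. *Level* $\ell$ refers to the value $\sigma_\ell=2^{-\ell}\sigma_0$. For $a<b$, the *drop* of $[a,b]$ at level $\ell$ is

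$$\Delta_\ell[a,b]=\Phi(a,\sigma_\ell)-\Phi(b,\sigma_\ell).$$

A *frame* is an interval $[a,a+w]$ whose length is an integer power of $2$. It is *short at level* $\ell$ if $w\rho(a,\sigma_\ell)\le4\gamma$. The *frame of* $[a,b]$ is the one with $b-a\le w<2(b-a)$.

COROLLARY 2.1.

(i) $\Delta_{\ell+k}[a,b]\le\Delta_\ell[a,b]+\nu k$ *for $k\ge0$.*

(ii) *If $\Delta_\ell[a,b]\le\gamma$, then $(b-a)\rho(t,\sigma_\ell)\le2\gamma$ for $t\in[a,b]$, and the frame of $[a,b]$ is short at level $\ell$.*

(iii) *If $w\rho(a,\sigma)\le\frac18$, then $\frac23\le\rho(t,\sigma)/\rho(a,\sigma)\le2$ for $t\in[a,a+w]$.*

(iv) *The frame $J^*=[-2^{4N},2^{4N}]$ contains $\lambda^*$ and is short at level $0$.*

The next result supplies the stopping criterion.

THEOREM 2.2. (i) *If $t\ge\lambda^*$, then $\chi(t,\sigma)\ge1$.*

(ii) *Suppose that $\sigma_L\le2^{-10N}$, $a<b$, and*

$$a\le\lambda^*,\qquad \chi(b,\sigma_L)\ge\tfrac12,\qquad \Delta_L[a,b]\le\gamma.\tag{2.1}$$

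*Let $z$ be within local distance $\frac12$ of $u(b,\sigma_L)$. Then $x=(z_1,\dots,z_m)/z_0$ and the number $b$ solve* (1.1).

## 3. A SEARCH RULE

To *probe* $t$ at level $\ell$ is to obtain numbers $\tilde\Phi,\tilde\chi$ which satisfy, at $(t,\sigma_\ell)$,

$$|\tilde\Phi-\Phi|\le\gamma/8,\qquad|\tilde\chi-\chi|\le(1+\chi)/10.\tag{3.1}$$

A *test at level* $\ell$ probes a given $t$ at that level and answers "low" or "high." Its answers need not be monotone in $t$. To *cut* $[a,b]$ at $t$ means the following. If $a<t<b$, apply the test, and replace $a$ by $t$ on the answer low, or $b$ by $t$ on the answer high. Otherwise do nothing.

Fix an integer $H$ with $1\le H\le1+\log N$, and put

$$L_0=(c_0+10)N,\qquad r=\lceil L_0^{1/H}\rceil,\qquad L=r^H,\qquad q=\lceil\log(2\nu^2L/\gamma)\rceil .$$

Thus $\sigma_L\le2^{-10N}$ and $q=O(\log nN)$.

The algorithm below receives a height $h\le H$, a frame $J$ that is short at level $\ell$, and a test $\mathcal T$ at level $\ell+r^h$.

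ALGORITHM 3.1. SEARCH$(h,J,\ell,\mathcal T)$.

*Step 0:* Set $[a,b]=J$. If $h=0$, use $\mathcal T$ to cut $q$ times at the current midpoint, and return $[a,b]$. Otherwise set $j=0$.

*Step 1:* Let $J_j$ be the frame of $[a,b]$, and let $\ell_j=\ell+jr^{h-1}$.

*Step 2:* Do the following $q$ times.

- (a) Probe $a$ and $b$ at level $\ell_j+r^{h-1}$. Let $\phi$ be the mean of the two values $\tilde\Phi$.
- (b) Let $\mathcal T'$ be the test at that level which answers low exactly when $\tilde\Phi\ge\phi$.
- (c) Compute $[a',b']=$ SEARCH$(h-1,J_j,\ell_j,\mathcal T')$.
- (d) Use $\mathcal T$ to cut $[a,b]$ at $a'$, and then at $b'$.

*Step 3:* Set $j\leftarrow j+1$. If $j<r$, go to step 1. Otherwise return $[a,b]$.

THEOREM 3.1. *Algorithm 3.1 returns an interval $[a,b]\subseteq J$ with $a<b$ and $\Delta_{\ell+r^h}[a,b]\le\gamma$. Either $a$ is the left end of $J$ or $\mathcal T$ answered low at $a$. Either $b$ is the right end of $J$ or $\mathcal T$ answered high at $b$.*

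Let $\mathcal T^*$ be the test at level $L$ which answers high exactly when $\tilde\chi\ge\frac45$. Our method for (1.1) is SEARCH$(H,J^*,0,\mathcal T^*)$.

It remains to say how probes are made.

DEFINITION 3.1. A *state* is a triple $(t,w,\sigma)$ with $w,\sigma>0$ and $w\rho(t,\sigma)\le8\gamma$. Let $s=\lceil\sqrt\nu/\gamma\rceil$. A *move* passes from one state to another by one of the following changes:

- a *shift* $t\to t\pm w$;
- a *zoom* $w\to2^{\pm1}w$;
- a *rescaling* $\sigma\to\theta\sigma$, where $\theta=(j\pm1)/j$ for an integer $j\in[s,2s]$.

The *initial state* is $(-2^{4N},2^{4N+1},\sigma_0)$.

PROPOSITION 3.1. *One Newton step for $F$ from $(1/\sigma_0,0,\dots,0)$ gives a point within local distance $10^{-3}$ of the center of the initial state. One Newton step after each move preserves this proximity. At such a point, the values of $F$ and $\sigma\operatorname{tr}C[\cdot]$ satisfy* (3.1).

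THEOREM 3.2. *Under* (1.2), SEARCH$(H,J^*,0,\mathcal T^*)$ *solves* (1.1) *with at most*

$$\sqrt n\,N^{1+1/H}(c\log nN)^{H+2}\tag{3.2}$$

*moves, and hence with that many Newton steps and evaluations of $F$. For $H=\lceil(\log N/\log\log nN)^{1/2}\rceil$ this is the bound $W$ of* (1.3).

## 4. AN ALGORITHM IN FINITE PRECISION

In coordinates adapted to the current center, a move needs only $O(\log n)$ digits of the data. More generally, $k$ consecutive moves need only $O(k\log n)$ digits. Long numbers therefore have to be updated only rarely.

THEOREM 4.1. *Let the entries of the original $A_i,B_i,C_i$ be integer multiples of $2^{-N}$. Any $k\ge N$ moves from the initial state, chosen adaptively, can be carried out in $\tilde O(Kk)$ bit operations, apart from the time spent choosing them. This includes the computation of $G_0$.*

*At each state one obtains numbers satisfying* (3.1), *and an estimate of $w\rho$ with error at most $\gamma/100$. At the end one obtains a rational point within local distance $\frac12$ of the last center.*

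For very large $N$ we use a form of the method of centers in place of the recursion. Take $H=1$, so that $L=L_0$.

ALGORITHM 4.1.

*Step 0:* Starting from the initial state, move to level $L$ with $t$ fixed. At each level halve $w$ a total of $q$ times, and then halve $\sigma$ by $s$ rescalings.

*Step 1:* Halve $w$ while the estimate of $w\rho$ exceeds $\gamma/3$. Then double $w$ while the estimate is below $\gamma/8$ and $w<2^{4N+1}$.

*Step 2:* Set $[a,b]=[t,t+w]$ and shift to $b$. If $\mathcal T^*$ answers high, stop. Otherwise go to step 1.

THEOREM 4.2. *Assume* (1.2), *and let the entries of the data be integer multiples of $2^{-N}$. Then* (1.1) *can be solved deterministically in*

$$\tilde O\big(K\min\{W,\ nN\}\big)$$

*bit operations, where $W$ is given by* (1.3).

REMARK 1. If all matrices are diagonal, (1.1) is the generalized linear-fractional program, in which the largest of several ratios is minimized over a polytope. Every congruence used in the proofs is then diagonal, so $K$ may be replaced by $nm^{\omega-1}$.

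REMARK 2. We do not know whether the subpolynomial factor in (1.3) can be removed. Because of it, the step count need not improve on bisection when $N$ is a small power of $\log n$, or on $O(nN)$ when $N$ is superpolynomial in $n$. The constants have not been tuned, and no numerical experiments are reported.

## 5. EXAMPLES

EXAMPLE 1. The bound (1.3) cannot be had from a sharper analysis of short steps along the usual path of centers. Let $k\ge2$ and $0<\epsilon\le(4k)^{-2}$, and take

$$B(x)=\operatorname{diag}(x_i),\qquad A(x)=\operatorname{diag}\big(i(x_i-\epsilon)\big),\qquad \epsilon\le x_i\le1\quad(1\le i\le k).$$

Here $n=3k$. After a translation of $x$, (1.2) holds with $N=\Theta(\log(1/\epsilon))$. For $t>0$, the analytic center of the sublevel set maximizes

$$\sum_i\big[\ln((t-i)x_i+i\epsilon)+\ln(x_i-\epsilon)+\ln(1-x_i)\big].$$

At $t=i$ it has $x_i-\epsilon\ge\frac14$. At $t=i-1\ge1$ it has $x_i-\epsilon<k\epsilon$. The element of length in the barrier metric is at least $|dx_i|/(x_i-\epsilon)$. The path therefore has length at least $(k-1)\ln(1/(4k\epsilon))$, which is of order $nN$.

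EXAMPLE 2. Let $\mathcal D$ be a space of block diagonal Hermitian $k\times k$ matrices, in which each block is prescribed to be either arbitrary or a multiple of the identity. For complex $k\times k$ matrices $M_1,\dots,M_d$ put

$$\beta(D)=\max_j\|D^{1/2}M_jD^{-1/2}\|,\qquad \beta^*=\inf\{\beta(D):\ D\in\mathcal D,\ D>0\}.$$

For $d=1$ this is Doyle's upper bound [5] on the complex structured singular value. For a single arbitrary block it is the best growth rate certified by a common quadratic Lyapunov function. The infimum need not be attained.

THEOREM 5.1. *Let $N\ge2$ and $\|M_j\|\le1$, and let the real and imaginary parts of all entries be integer multiples of $2^{-N}$. In $(kd)^{O(1)}N(\log N)^{O(1)}$ bit operations one can compute $\beta^*$ to within $2^{-N}$, together with a positive definite $D\in\mathcal D$ satisfying $\beta(D)\le\beta^*+2^{-N}$.*

## APPENDIX

We first record some consequences of (1.2). On $\Omega$, the original matrices $A(x),B(x),C(x)$ have norm at most $2^{3N}$, so $|\lambda^*|\le2^{4N}$. Since $\|G_0\|^2\le2^{N+1}$, the modified $C$ satisfies $1\le\operatorname{tr}C(x)\le2^{6N}$ on $\Omega$.

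Suppose $C[u]\ge0$ and $u\ne0$. Then $u_0\ge0$, and $u_0=0$ would give an unbounded direction of $\Omega$. Hence $u_0>0$ and

$$u=u_0(1,x),\quad x\in\Omega,\qquad u_0\le\operatorname{tr}C[u]\le2^{6N}u_0,\qquad B[u]\ge2^{-N}u_0I.\tag{A.1}$$

In particular $u\mapsto C[u]$ is injective. So $m+1\le\nu^2$, and the Hessian of $F$ in $u$ is positive definite. The domain of $F$ contains small positive multiples of $(1,0,\dots,0)$. By (A.1), $F$ tends to infinity with $\|u\|$, as it does at the boundary. Thus the center exists, is unique, and depends smoothly on $(t,\sigma)$.

A dot will denote the linear part of an affine map; for instance $\dot S(v)=\operatorname{diag}(tB[v]-A[v],C[v])$. At the center $u$,

$$\sigma\operatorname{tr}C[v]=\operatorname{tr}\big(S^{-1}\dot S(v)\big)\qquad\text{for all }v.\tag{A.2}$$

The local norm of $v$ is $\|S^{-1/2}\dot S(v)S^{-1/2}\|_F$. If it is at most $1$, then $C[u\pm v]\ge0$, and so by (A.1)

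$$-R(u)\le R(v)\le R(u),\qquad|\operatorname{tr}C[v]|\le\operatorname{tr}C[u].\tag{A.3}$$

*Proof of Theorem* 2.1. (i) The derivatives of $\Phi$ are the partial derivatives of $F$ at the center. The quantities $\rho$ and $\chi$ are positive by (A.1). Taking $v=u$ in (A.2) and using $\dot S(u)\le S$ gives $\chi\le\nu$.

(ii) The matrix $S^{-1/2}RS^{-1/2}$ is positive semidefinite with trace $\rho$, so its Frobenius norm is at most $\rho$. Hence $0\le F_{tt}\le\rho^2$. For $v$ of local norm at most $1$, (A.3) gives

$$|F_{tu}v|=\big|\operatorname{tr}(S^{-1}\dot S(v)S^{-1}R)-\operatorname{tr}(S^{-1}R(v))\big|\le2\rho .$$

Therefore $-\rho_t=\Phi_{tt}=F_{tt}-F_{tu}F_{uu}^{-1}F_{ut}$ lies in $[-4\rho^2,\rho^2]$.

(iii) Let primes refer to the center at $(t,\sigma')$. Apply (A.2) at each of the two centers, with $v=\pm(u'-u)$. This gives

$$\operatorname{tr}(S^{-1}S')=\nu+\frac{\sigma}{\sigma'}\chi'-\chi\le3\nu,\qquad \operatorname{tr}(S'^{-1}S)=\nu+\frac{\sigma'}{\sigma}\chi-\chi'\le2\nu .$$

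The second inequality yields $S'^{-1}\le2\nu S^{-1}$. The first yields $C[3\nu u-u']\ge0$, hence $R(u')\le3\nu R(u)$ by (A.1). Thus $\rho'\le6\nu^2\rho$. ∎

*Proof of Corollary* 2.1. Parts (i) and (iii) follow by integrating Theorem 2.1(i) and (ii), respectively.

For (ii), fix $t\in[a,b]$ and put $\alpha=(b-a)\rho(t,\sigma_\ell)$. By Theorem 2.1(ii), $\rho\ge\rho(t,\sigma_\ell)/(1+4\alpha)$ throughout $[a,b]$. So $\gamma\ge\alpha/(1+4\alpha)$, and $\alpha\le2\gamma$. Taking $t=a$ shows that the frame is short.

For (iv), the center at $(-2^{4N},\sigma_0)$ has $u_0\le\nu/\sigma_0$. So $\|tB[u]-A[u]\|\le2^{7N+1}u_0\le\frac12$, and $\rho\le2\nu2^{3N}u_0$. As $\nu\le2^N$, we get $2^{4N+1}\rho\le2^{9N+2}/\sigma_0\le4\gamma$. ∎

*Proof of Theorem* 2.2. (i) Let $x^*$ attain the minimum in (1.1), and let $v=(1,x^*)$. For $t\ge\lambda^*$ both blocks of $\dot S(v)$ are positive semidefinite. By (A.2),

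$$\sigma\operatorname{tr}C[v]\ge\operatorname{tr}(C[u]^{-1}C[v])\ge\frac{\operatorname{tr}C[v]}{\operatorname{tr}C[u]},$$

so $\chi\ge1$.

(ii) We have $S(b,z)>0$, and $\sigma_L\operatorname{tr}C[z]\ge\frac14$ by (A.3). By (A.1), $x\in\Omega$ and $z_0\ge2^{4N-2}$. Now

$$bB(x)-A(x)>-I/z_0\ge-2^NB(x)/z_0 ,$$

so $\lambda^*\le\lambda_1(x)\le b+2^{2-3N}$. Since $N\ge2$, it suffices to show that $b\le\lambda^*+2^{-3N}$.

We may suppose $b>\lambda^*$, so that $\lambda^*\in[a,b]$. Let $u=u_0(1,x')$ be the center at $(\lambda^*,\sigma_L)$. By (i) and (A.1), $u_0\ge2^{4N}$ and $B[u]\ge2^{3N}I$. By the definition of $\lambda^*$, the matrix $\lambda^*B(x')-A(x')$ is not positive definite. So the first block of $S$ has an eigenvalue at most $1$, and $\rho(\lambda^*,\sigma_L)\ge2^{3N}$. Corollary 2.1(ii) gives $b-a\le2\gamma2^{-3N}$. ∎

*Proof of Theorem* 3.1. The assertions about the endpoints follow from the definition of a cut. We prove the bound on the drop by induction on $h$. Write $|J|$ for the length of $J$. By Corollary 2.1(iii), $|J|\rho(t,\sigma_\ell)\le8\gamma$ on $J$.

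For $h=0$ the final interval has length $2^{-q}|J|$. By Theorem 2.1(iii), its drop at level $\ell+1$ is at most $2^{-q}\cdot6\nu^2\cdot8\gamma\le\gamma$.

Let $h\ge1$. We claim that on entering step 2 the frame $J_j$ is short at level $\ell_j$, and that on leaving it $\Delta_{\ell_{j+1}}[a,b]\le\gamma$. The first assertion holds for $j=0$. By Corollary 2.1(ii), the second assertion for $j$ implies the first for $j+1$. So assume the first for some $j$.

In the rest of the proof, $\Phi$ and all drops are taken at level $\ell_{j+1}$. By Corollary 2.1(i), the drop of $[a,b]$ on entering step 2 is at most $8\gamma+\nu r^{h-1}\le2\nu L$.

Consider one round, beginning with an interval $[a,b]\subseteq J_j$ of drop $g$. After the two cuts, neither $a'$ nor $b'$ is interior to the new interval. There are three cases.

1. The new interval lies in $[a',b']$. Its drop is at most $\gamma$, by induction on $h$.
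2. It lies in $[a,a']$. Then $a'>a$, so $a'$ is not the left end of $J_j$, and $\mathcal T'$ answered low there. By (3.1),
$$\Phi(a')\ge\phi-\gamma/8\ge\tfrac12\big(\Phi(a)+\Phi(b)\big)-\gamma/4 .$$
As $\Phi$ is decreasing, the new drop is at most $\Phi(a)-\Phi(a')\le g/2+\gamma/4$.
3. It lies in $[b',b]$. The same bound follows by symmetry.

Each round thus replaces $g$ by at most $\max\{\gamma,\ g/2+\gamma/4\}$. After $q$ rounds the drop is at most $\max\{\gamma,\ \gamma/2+2^{-q}\cdot2\nu L\}=\gamma$. This proves the claim, and its case $j=r-1$ is the theorem. ∎

The next proofs use adapted coordinates. A *chart* is a triple $(G,U,z)$, where $G$ and $U$ are invertible of orders $\nu$ and $m+1$, and $z\in\mathbb R^{m+1}$. Its *tuple* at a state $(t,w,\sigma)$ is the list of coefficients of the affine maps

$$P(y)=G^TS(t,z+Uy)G,\qquad Q(y)=wG^TR(z+Uy)G,\qquad p(y)=\sigma\operatorname{tr}C[z+Uy].$$

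Put

$$f(y)=p(y)-\ln\det P(y)=F(t,\sigma,z+Uy)-2\ln|\det G|.$$

With the chart held fixed, the three kinds of move act by $P\to P\pm Q$, by $Q\to2^{\pm1}Q$, and by $p\to\theta p$.

Call a chart *exact* if $z$ is the center, $P(0)=I$, and $\nabla^2f(0)=I$. In an exact chart,

$$\begin{gathered}\|\dot P(y)\|_F=\|y\|,\qquad \dot p(y)=\operatorname{tr}\dot P(y),\\ \chi=p(0),\qquad w\rho=\operatorname{tr}Q(0),\qquad\Phi=p(0)+2\ln|\det G|.\end{gathered}\tag{A.4}$$

We also need a chart to start from. Let $\Gamma=(\operatorname{tr}C_iC_j)_{0\le i,j\le m}$. If $\|C[v]\|_F\le\frac12$, then $|v_0|\le\frac12$ and $C_0+C[v]>0$, so $\|v\|\le2^{N+1}$ by (A.1). Hence the eigenvalues of $\Gamma$ lie between $2^{-2N-4}$ and $2^{O(N)}$. Choose $U_0$ with $\|U_0^T\Gamma U_0-I\|\le\delta$. The *starting chart* is $\big(I,\ U_0/\sigma_0,\ (1/\sigma_0,0,\dots,0)\big)$.

LEMMA A.1. *The bounds*

$$\|\nabla f(0)\|\le\tfrac1{500};\qquad\|P(y)-I\|\le\tfrac1{20},\quad\|\nabla^2f(y)-I\|\le\tfrac1{20}\quad\text{for }\|y\|\le\tfrac1{100}\tag{A.5}$$

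*hold, each with a margin of at least $10^{-4}$, for the starting chart at the initial state, and for an exact chart after one move.*

*Proof.* In the starting chart, the first block of $P(y)-I$ has coefficients of size $2^{O(N)}/\sigma_0\le\delta$. The second block of $P(y)$ is $C_0+C[U_0y]$, and its trace is $p(y)$. Also $\|C_0-I\|\le\delta$, and $\|C[U_0y]\|_F^2$ is within $\delta\|y\|^2$ of $\|y\|^2$. So the three quantities in (A.5) are at most $0$, $0.01$, and $0.021$, up to errors $\nu^{O(1)}\delta$.

In an exact chart, $Q(0)\ge0$ and $\operatorname{tr}Q(0)\le8\gamma$. For $\|y\|\le1$, (A.3) gives $Q(0)\pm\dot Q(y)\ge0$. The product of these two matrices has nonnegative trace, so

$$\|\dot Q(y)\|_F\le\|Q(0)\|_F\le8\gamma,\qquad|\operatorname{tr}\dot Q(y)|\le8\gamma.\tag{A.6}$$

After a shift, the derivative of $f$ at $0$ along a unit vector $y$ is

$$\mp\operatorname{tr}\dot Q(y)+\operatorname{tr}\Big(\big[I-(I\pm Q(0))^{-1}\big]\big[\dot P(y)\pm\dot Q(y)\big]\Big),$$

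which has modulus at most $17\gamma$. After a rescaling its modulus is at most $|\theta-1|\sqrt\nu\le\gamma$. After a zoom it is zero.

In all three cases the new $P$ satisfies

$$\|P(y)-I\|\le8\gamma+(1+8\gamma)/100<0.011\qquad\text{for }\|y\|\le\tfrac1{100},$$

and $\|\dot P(v)\|_F$ is within $8\gamma\|v\|$ of $\|v\|$. The Hessian form is $\|P(y)^{-1/2}\dot P(v)P(y)^{-1/2}\|_F^2$. Its eigenvalues therefore lie between $(0.9992/1.011)^2$ and $(1.0008/0.989)^2$, hence within $0.025$ of $1$. ∎

Under (A.5), the map $y\mapsto y-\nabla f(y)$ takes the ball $\|y\|\le\frac1{100}$ into itself and contracts distances by the factor $\frac1{20}$. Its fixed point $y^*$ represents the center, and $\|y^*\|\le0.0022$.

*Proof of Proposition* 3.1. Newton's method is invariant under a change of chart. Use the starting chart for the first step, and afterwards an exact chart of the preceding state. In either case the current point has $\|y\|\le10^{-3}$.

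By (A.5), a Newton step multiplies $\|y-y^*\|\le0.0032$ by at most $\frac2{19}$. The new local norm is at most $1.03$ times the Euclidean norm. So the new local distance is less than $10^{-3}$.

At such a point $0\le F-\Phi\le10^{-6}$, by (A.5). By (A.3), $\sigma\operatorname{tr}C[\cdot]$ is within $10^{-3}\chi$ of $\chi$. ∎

*Proof of Theorem* 3.2. By (3.1), the answer low from $\mathcal T^*$ implies $\chi<1$, and the answer high implies $\chi>\frac12$. Theorems 3.1 and 2.2(i), with Corollary 2.1(iv), show that the output satisfies (2.1). A last visit to $(b,\sigma_L)$ supplies the point $z$ of Theorem 2.2. It remains to count moves.

*Lengths of the endpoints.* In a call of height $h$, every endpoint differs from the left end of $J$ by a multiple of $2^{-qr^h}|J|$. This is clear for $h=0$. For $h\ge1$, suppose that at the start of stage $j$ the differences are multiples of $\mu_j=2^{-jqr^{h-1}}|J|$. Then $|J_j|$ is a power of $2$ with $\mu_j\le|J_j|\le|J|$. By induction on $h$, the points returned by the subcalls have differences that are multiples of $\mu_{j+1}$.

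*One probe.* Suppose we are at the state $(t_0,w,\sigma_{\ell'})$, where $[t_0,t_0+w]$ is short at level $\ell'$. Let $t$ be a point of this frame such that $(t-t_0)/w$ has $e$ binary digits. We reach $t$ by $O(e+1)$ shifts and halvings of $w$. All triples passed are states, by Corollary 2.1(iii).

To descend one level, halve $w$ a total of $q$ times. Then rescale by $(j-1)/j$ for $j=2s,\dots,s+1$. These triples are states by Theorem 2.1(iii), since $2^q\ge6\nu^2$. After reading $\tilde\Phi$ and $\tilde\chi$ at the required level, return by the inverse moves.

In a call of height $h$, each probe starts from the current frame, has $e\le qr^h$, and descends at most $r^h$ levels. It costs $O((\sqrt\nu+q)r^h)$ moves.

*One call.* To pass from $J_j$ to $J_{j+1}$, go to $(a,\sigma_{\ell_{j+1}})$ as in a probe, and zoom to the length of $J_{j+1}$. This obeys the same bound. At the end of the call, undo these transfers, so that the call returns to the state in which it began.

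A call of height $h\ge1$ makes $O(rq)$ probes and transfers of its own, and $rq$ subcalls. The maximal number $W_h$ of moves thus satisfies

$$W_0=O\big((\sqrt\nu+q)q\big),\qquad W_h\le rq\,W_{h-1}+O\big((\sqrt\nu+q)\,q\,r^{h+1}\big).$$

Dividing by $(rq)^h$ and summing gives

$$W_H=O\big((\sqrt\nu+q)(q+r)(rq)^H\big).$$

Since $r\le2L_0^{1/H}$ and $q=O(\log nN)$, this proves (3.2). For the stated $H$, both $N^{1/H}$ and $(c\log nN)^{H+2}$ are $2^{O(\sqrt{\log N\log\log nN})}$. Here we use $\log\log nN=O(\log N)$, which follows from $N\ge\log n$. ∎

The proof of Theorem 4.1 uses two more lemmas. A *substitution* is a linear map on tuples made of four commuting operations:

- a congruence of $P$ and $Q$;
- an affine change of $y$;
- a $2\times2$ matrix acting on the pair $(P,Q)$;
- a scalar multiplying $p$.

We store it as four rational matrices over a common denominator. Its *length* is the greatest bit length of the integers stored. On numbers of $b$ bits, composing two substitutions, or applying one to a tuple, costs $\tilde O(Kb)$.

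LEMMA A.2. *Let $b\ge\log\nu$. Suppose a procedure, given any approximation of the current tuple with entrywise error at most $2^{-b}$, chooses the next substitution, of length at most $b$. Suppose all tuples so reached have entries bounded by $2^b$, and the first tuple is rational of length $\tilde O(kb)$. Then $k$ substitutions and their exact product can be generated with $k$ calls of the procedure and $\tilde O(Kkb)$ other bit operations.*

*Proof.* A product of $j$ substitutions has length $O(jb)$. It therefore magnifies entrywise errors by at most $2^{c_2jb}$. Put $\pi(j)=(c_2+2)jb$. By padding with identities we may take $k$ to be a power of $2$.

Define RUN$(j,V)$ as follows. It receives an approximation $V$ of the current tuple with error at most $2^{-\pi(j)}$, and returns the exact product of the next $j$ substitutions. For $j=1$ it calls the procedure. For $j>1$:

1. Round $V$ to $\pi(j/2)+1$ fractional bits, and call RUN with parameter $j/2$. Let $g'$ be the result.
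2. Compute $g'V$. It approximates the tuple reached after $j/2$ substitutions with error at most $2^{c_2jb/2-\pi(j)}\le2^{-\pi(j/2)-1}$.
3. Round $g'V$ in the same way, and call RUN with parameter $j/2$ to obtain $g''$. Return $g''g'$.

Both recursive calls receive the accuracy they require. All numbers in this call have $O(jb)$ bits. So its cost is twice the cost for $j/2$, plus $\tilde O(Kjb)$. Sum over the $\log k$ depths of the recursion. ∎

LEMMA A.3. *Let $Y$ be a symmetric matrix of order $d\le\nu^2$, with dyadic entries of $\tilde O(N)$ bits and eigenvalues between $2^{-O(N)}$ and $2^{O(N)}$. In $\tilde O(d^\omega N)$ bit operations one can find a dyadic matrix $G$, with entries of $\tilde O(N)$ bits, such that $\|G^TYG-I\|\le\delta$.*

*Proof.* Scale by a power of $4$ so that $Y\le I$, and put $\eta=\delta/7$. Repeat $Y\leftarrow G^TYG$ with $G=(3I-\tilde Y)/2$. Here $\tilde Y$ is any symmetric dyadic matrix with $O(\log\nu)$-bit entries and $\|\tilde Y-Y\|\le\eta$. This is an inexact Newton–Schulz iteration.

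If $0<Y\le\frac32I$, then $G=\frac12(3I-Y)(I+E)$ with $\|E\|\le\eta$. The new matrix is

$$(I+E)^T\psi(Y)(I+E),\qquad \psi(\lambda)=\tfrac14\lambda(3-\lambda)^2=1-\tfrac14(1-\lambda)^2(4-\lambda).$$

It is positive definite and at most $(1+\eta)^2I$. We have $\psi(\lambda)\ge\frac{25}{16}\lambda$ on $(0,\frac12]$, and $1-\psi(\lambda)\le\frac12|1-\lambda|$ on $[\frac12,\frac32]$.

So the least eigenvalue grows by a factor of at least $\frac32$ per step until it reaches $\frac12$. Thereafter each step replaces $\|Y-I\|$ by at most $\frac12\|Y-I\|+3\eta$. Hence $O(N)$ steps suffice. Apply Lemma A.2 with the single matrix $Y$ as the tuple and $d^\omega$ in place of $K$. ∎

*Proof of Theorem* 4.1. Lemma A.3 provides $G_0$ and $U_0$. We thus obtain the tuple of the starting chart, exactly, in $\tilde O(KN)$ bit operations.

Call a chart *good* if it arises from an exact chart of the same state by a congruence and an affine change of $y$, each within $\delta$ of the identity. By (A.4) and (A.6), the entries of an exact tuple are at most $\nu$ in modulus. A good tuple therefore differs from an exact one by $\nu^{O(1)}\delta$, and this remains true after a move.

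Near these tuples, and for $\|y\|\le\frac1{100}$, the quantities $P(y)$, $\nabla f(y)$, and $\nabla^2f(y)$ are Lipschitz in $y$ and in the tuple, with constant $\nu^{O(1)}$. For $c_1$ large, the margins in Lemma A.1 show that (A.5) holds for a good chart after any move.

Suppose now that (A.5) holds. The congruence by $P(y^*)^{-1/2}$ and the change $y\to y^*+\nabla^2f(y^*)^{-1/2}y$ make the chart exact. Both matrices are within $\frac1{10}$ of $I$. Hence approximations of them and of $y^*$ to within $\delta/4$ make the chart good.

These approximations can be computed from $O(\log\nu)$ digits of the tuple. Find $y^*$ by $O(\log\nu)$ iterations of the contraction $y\mapsto y-\nabla f(y)$; the errors made in successive iterations add up in a geometric series. Every inverse and inverse square root needed is that of a matrix within $\frac1{10}$ of $I$, so $O(\log\nu)$ terms of a power series suffice. The cost is $\tilde O(K)$ bit operations.

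Apply this correction to the starting chart, and again after every move. A move followed by its correction is a substitution of length $O(\log\nu)$, and it leads from a good tuple to a good tuple. Lemma A.2, with $b=O(\log\nu)$, gives the total cost $\tilde O(Kk)$.

In a good chart, the formulas (A.4) for $\chi$, $w\rho$, and $\Phi$ hold with error $\nu^{O(1)}\delta$. The term $\ln|\det G|$ is the sum of $\ln\det G'$ over the congruences $G'$ made so far. Each summand is found to within $\gamma/(100(k+1))$ from the series for $\operatorname{tr}\ln G'$, at a total cost $\tilde O(Kk)$. This gives the required estimates.

Finally, the product of all the substitutions gives the point $z$ of the last chart. It is within local distance $\delta$ of the center. ∎

*Proof of Theorem* 4.2. First apply Theorem 4.1 to the moves of Theorem 3.2. A call of height $h$ stores its endpoints relative to its own frame, as integers of $O(qr^h)$ bits. It performs a bounded number of additions, binary shifts, and comparisons for each probe, transfer, or subcall. The time spent choosing moves thus obeys the recurrence for $W_h$, up to logarithms. This gives the bound $\tilde O(KW)$.

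Now consider Algorithm 4.1. Step 0 and the first execution of step 1 take $O((\sqrt\nu+q)L)$ moves. After step 1 we have $w\rho\le\gamma/2$. Moreover $w\rho\ge\gamma/10$ unless $w=|J^*|$, and in that case $b\ge\lambda^*$ and the algorithm stops.

By Corollary 2.1(iii), every shift has drop at most $\gamma$, and every shift but the last has drop at least $\gamma/15$. A shift changes $\rho$ by a factor of at most $2$. So all triples visited are states, and each later execution of step 1 takes $O(1)$ zooms.

Every value of $t$ except the last lies in $[-2^{4N},\lambda^*]\subseteq J^*$, and $\Delta_L J^*\le8\gamma+\nu L$. There are therefore $O(\nu L)$ shifts. The final interval satisfies (2.1). Only the last value of $t$ is needed explicitly, and it can be read from the $2\times2$ part of the product of the substitutions. Theorems 2.2 and 4.1 give the bound $\tilde O(KnN)$. ∎

*Proof of Theorem* 5.1. Let $\epsilon=2^{-N-2}$. We first show that, for each positive definite $D\in\mathcal D$, there is a positive definite $D'\in\mathcal D$ with condition number at most $(k/\epsilon)^{2k}$ and $\beta(D')\le\beta(D)+\epsilon$. Bounds of this type are familiar in the theory of scaling [3]; we give a direct argument.

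In an orthonormal eigenbasis write $D^{1/2}=\operatorname{diag}(e^{\alpha_i})$, with $\alpha_1\ge\dots\ge\alpha_k$. Define $D'^{1/2}=\operatorname{diag}(e^{\alpha_i'})$ by

$$\alpha_k'=0,\qquad\alpha_i'-\alpha_{i+1}'=\min\{\alpha_i-\alpha_{i+1},\ \ln(k/\epsilon)\}.$$

Then $D'$ is a function of $D$, so it lies in $\mathcal D$, and $I\le D'\le(k/\epsilon)^{2k}I$.

The numbers $v_i=\alpha_i-\alpha_i'$ are nonincreasing. The matrix $Z=(e^{-|v_i-v_j|})$ has unit diagonal. It is positive semidefinite, because $e^{-|t|}$ is a characteristic function. By Schur's theorem [9, Section 5.5], entrywise multiplication by such a matrix does not increase the spectral norm.

Let $\|M\|\le1$, $X=D^{1/2}MD^{-1/2}$, and $X'=D'^{1/2}MD'^{-1/2}$. If $v_i\ge v_j$, then $X'_{ij}=Z_{ij}X_{ij}$. If $v_i<v_j$, then $i>j$ and a shortened gap lies between these indices. In that case

$$|X'_{ij}-Z_{ij}X_{ij}|=(1-Z_{ij}^2)|X'_{ij}|\le e^{\alpha_i'-\alpha_j'}\le\epsilon/k .$$

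Hence $\|X'\|\le\|X\|+\epsilon$, as claimed.

Let $\kappa$ be the least power of $2$ exceeding $(k/\epsilon)^{2k}$. Write $D(x)=I+\sum_ix_iE_i$, with $E_i$ the standard real basis of $\mathcal D$, and set

$$A=\operatorname{diag}(M_j^*DM_j)_{j\le d},\qquad B=\operatorname{diag}(D,\dots,D),\qquad C=\operatorname{diag}(D-\kappa^{-1}I,\ \kappa I-D).$$

Replace each Hermitian matrix by its real symmetric form of twice the order. Then $\lambda_1(x)=\beta(D(x))^2$, and the claim gives $\beta^*\le\sqrt{\lambda^*}\le\beta^*+\epsilon$.

The hypotheses of Theorem 4.2 hold with $N$ replaced by some $N'=O(k(N+\log k)+\log d)$ satisfying $2^{-N'}\le\epsilon^2$. Its output $x,b$ has $\beta(D(x))\le\beta^*+2\epsilon$, and $\sqrt{\max\{b,0\}}$ is within $2\epsilon$ of $\beta^*$. Since $n=O(kd)$ and $m\le k^2$, the cost $\tilde O(KnN')$ has the stated form. ∎
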